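\documentclass[12pt,onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\ee}{\boldsymbol{e}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\sv}{\boldsymbol{s}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PML}{P_{\rm ML}}
\newcounter{step}

\begin{document}

\title{The Signal-to-Noise Ratio Threshold for Efficient
Maximum-Likelihood Decoding of General Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper locates the signal-to-noise ratio (SNR) at which
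maximum-likelihood (ML) soft-decision decoding of general binary linear codes
becomes efficient on average. The upper bound is unconditional, and the
matching lower bound rests on a complexity assumption. Consider all codes of
length $n$ and minimum distance at least $\delta n^{1-a}$, where $0\le a\le1$
and $0<\delta<1/2$, on the Gaussian channel with $E/N_0=c\ln n$. If
$c>(1+\sqrt a)^2/4$, a randomized decoder that always returns an ML codeword
uses $O(n^3)$ operations on average for every such code. If
$0<c<(1+\sqrt a)^2/4$, no polynomial-time decoder finds the ML codeword with
probability $2/3$ for all of them, provided that random linear codes of length
$m$ are hard to decode from $m^\varepsilon$ errors for every
$\varepsilon\in(0,1)$. For $0<c<a$ it is enough to assume
$\mathrm{NP}\ne\mathrm{RP}$. For asymptotically good codes the threshold is
$\frac14\ln n$. This is $6$ dB below what the simplified generalized
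Dijkstra's algorithm needs. A companion bound holds for every linear code and
blocklength. Let $0\le\nu\le\sqrt{2\ln n}$ be a signal amplitude, in units of
the noise deviation. At amplitude $(\nu+\sqrt{2\ln n})/2+2$, an average of at
most $1.08$ Gaussian eliminations gives at most $1.08$ times the error
probability that ML decoding has at amplitude $\nu$.
\end{abstract}

\section{Introduction}

The generalized Dijkstra's algorithm (GDA) of Han, Hartmann and Chen
\cite{HHC93} performs maximum-likelihood (ML) decoding of any binary linear
code. Following the asymptotic study \cite{HHM98}, Chen, Han, Hartmann and Wu
\cite{CHHW07} bounded the average effort of its ordering-free (simplified)
version on the additive white Gaussian noise (AWGN) channel, at every
blocklength $n$. A crude Chernoff form of their argument bounds the average
number of steps by
\begin{equation}\label{eq:crude}
(n+1)\left(1+e^{-\gamma}\right)^n,
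\end{equation}
where $\gamma=E/N_0$ is the signal-to-noise ratio (SNR) per channel bit. So ML
decoding, although NP-hard \cite{BMT78}, has polynomial average cost for every
linear code once $\gamma\ge\ln n$. For rate-$1/2$ codes of lengths $24$ and
$48$ this means $8.0$ and $8.9$ dB per information bit, which is about where
the simulated curves of \cite{CHHW07} flatten. However, $\ln n$ is also the SNR
at which $n$ \emph{uncoded} bits arrive without error. How far below this point
can a decoder remain efficient, if it is not tailored to a family of codes?

Earlier work gives partial answers. Ordering the positions by reliability
\cite{Dor74,FL95} reduces the error rate on the information set to roughly
$e^{-4\gamma}$, a fact that underlies the analysis of Fossorier and Lin
\cite{FL95}. The average number of test patterns, however, is governed by the
square root of that rate, as the guessing inequality of Ar{\i}kan \cite{Ari96}
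and the analysis of Yue \emph{et al.}\ \cite{Yue24} show. Such counts also stop
when the right codeword is met, before it is known to be optimal. The
complexity bounds for noise guessing \cite{DLM19} and for near-ML decoding of
general codes \cite{Dum96} are exponential in $n$ at fixed SNR. Xu and Hassibi
\cite{XH07} obtained exact ML decoding in polynomial average time at a fixed
SNR, for expander codes. The hardness theorem of \cite{BMT78} lets an adversary
choose the received word, and so says nothing about any particular SNR. A
logarithmic SNR threshold for efficient multi-antenna detection was recently
established in \cite{Pap26}.

This work answers the question to first order, with converses that are
conditional on complexity assumptions. For $0\le a\le1$ and $0<\delta<1/2$, let
$\Lc(a,\delta)$ be the class of binary linear codes whose minimum distance is
at least $\delta n^{1-a}$. Thus $a=0$ gives the codes of linear distance, and
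$a=1$ gives all linear codes. Let $\gamma=c\ln n$ with $c>0$, and put
\begin{equation}\label{eq:cstar}
c^*(a)\triangleq\left(\frac{1+\sqrt a}{2}\right)^2 .
\end{equation}
\begin{itemize}
\item For $c>c^*(a)$, one randomized algorithm, whose output is always an ML
codeword, decodes every code in $\Lc(a,\delta)$ with $O(n^3)$ operations on
average (Theorem~\ref{thm:exact}).
\item For $c<c^*(a)$, no polynomial-time algorithm finds the ML codeword with
probability $2/3$ throughout $\Lc(a,\delta)$, under the low-noise learning
parity with noise (LPN) assumption stated in Section~\ref{sec:hard}
(Theorem~\ref{thm:lpn}).
\item For $c<a$, the same conclusion needs only $\mathrm{NP}\ne\mathrm{RP}$,
even though the noise is truly Gaussian. When $a>0$ this also holds at every
fixed SNR (Theorem~\ref{thm:np}).
\end{itemize}
Formula \eqref{eq:cstar} is a \emph{midpoint law}. In units of $\sqrt{2\ln n}$,
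the distance of the code guarantees reliability above amplitude $\sqrt a$, and
uncoded transmission is reliable above amplitude $1$. Efficient decoding starts
halfway between. Theorem~\ref{thm:rea} gives a nonasymptotic version for every
linear code, in which exactness is dropped and the actual ML error probability
takes the place of the distance.

The decoders repeatedly erase a random set of positions and solve for the
erased bits, as in Prange's method \cite{Pra62}. Letting reliabilities bias
such random choices is a known idea \cite{JF07,NPN11,GJMS17}, and the
square-root bias used here has a counterpart in randomized guessing
\cite{Sal19}. The stopping test is of the generalized minimum distance type
\cite{For66,TP91}; see \cite{HWH26} for a recent use. Backing a certifying
decoder with an exhaustive one is the strategy of \cite{XH07}. What is new is
the analysis that reaches \eqref{eq:cstar} for every code, together with the
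two converses.

Section~\ref{sec:prob} proves two probability bounds.
Section~\ref{sec:alg} describes the decoders, bounds their effort and compares
them with earlier methods. Section~\ref{sec:hard} contains the converses, and
Section~\ref{sec:con} concludes.

We write $\varphi$ for the standard normal density, $Q$ for its upper tail, and
$x^+=\max(x,0)$. We shall use the standard inequalities
\begin{equation}\label{eq:mills}
\frac{\varphi(x)}{1+x}\le Q(x)\le\frac12e^{-x^2/2},\qquad x\ge0 .
\end{equation}
``With high probability'' means with probability tending to one. Fixed
parameters such as $a$, $c$ and $\delta$ are taken to be rational.

\section{Random Erasures and Probability Bounds}\label{sec:prob}

Let $\mu>0$ and $0\le\tau\le\mu$. Our decoders erase a position of received
magnitude $u$ with probability
\begin{equation}\label{eq:q}
q(u)\triangleq\min\left\{1,\;e^{-\mu(u-\tau)}\right\}.
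\end{equation}
Let $r$ be normal with mean $\mu$ and variance one. It represents a received
value whose hard decision is wrong when $r<0$. Define
\[
V(r)\triangleq\begin{cases}1/q(|r|),&r<0,\\1,&r\ge0,\end{cases}
\qquad
\chi(r)\triangleq\begin{cases}1,&r\le\tau,\\q(r),&r>\tau.\end{cases}
\]
The factor $V(r)$ is the price of waiting until a wrong position is erased. The
number $\chi(r)$ is the conditional probability that the position is wrong or
erased.

\begin{lemma}\label{lem:one}
With these definitions,
\begin{align}
\Ex[q(r)\one\{r>\tau\}]&\le\tfrac12e^{-(\mu-\tau)^2/2},\label{eq:a}\\
1\le\Ex[V(r)]&\le1+\tfrac12e^{-(\mu+\tau)^2/2},\label{eq:b}\\
\Ex[V(r)\chi(r)]&\le\tfrac32e^{-(\mu-\tau)^2/2}.\label{eq:c}
\end{align}
\end{lemma}

\begin{IEEEproof}
For every real $u$,
\begin{equation}\label{eq:tilt}
\varphi(u-\mu)e^{-\mu u}=e^{-\mu^2/2}\varphi(u).
\end{equation}
Integrating \eqref{eq:tilt} over $u>\tau$ and over $u<-\tau$, and using
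\eqref{eq:mills}, gives
\begin{align*}
\Ex[q(r)\one\{r>\tau\}]&=e^{\mu\tau-\mu^2/2}Q(\tau)
\le\tfrac12e^{-(\mu-\tau)^2/2},\\
\Ex[V(r)\one\{r<-\tau\}]&=e^{-\mu\tau-\mu^2/2}Q(\tau)
\le\tfrac12e^{-(\mu+\tau)^2/2}.
\end{align*}
The first line is \eqref{eq:a}. The second gives \eqref{eq:b}, because $V\ge1$
everywhere and $V=1$ on $[-\tau,\infty)$. The left side of \eqref{eq:c} is the
sum of these two expectations and of $\Pr\{|r|\le\tau\}\le Q(\mu-\tau)$. Each
of the three terms is at most $\frac12e^{-(\mu-\tau)^2/2}$.
\end{IEEEproof}

Lemma~\ref{lem:one} is the source of the midpoint law. The erasure rate is
controlled by the Gaussian tail at $\mu-\tau$, and the waiting time by the tail
at $\mu+\tau$. Both hold at once because $q(u)$ decays like the square root of
the posterior odds of error, which are $e^{-2\mu u}$.

The second bound shows that atypical received vectors contribute almost nothing
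to the average cost of an exhaustive search. For
$\rr=(r_1,\dots,r_n)$, let $N(\rr)$ be the number of sets
$S\subseteq\{1,\dots,n\}$ with $\sum_{j\in S}r_j\le0$. Clearly
\begin{equation}\label{eq:N}
N(\rr)\le\sum_Se^{-\mu\sum_{j\in S}r_j}=\prod_{j=1}^n(1+e^{-\mu r_j}).
\end{equation}

\begin{lemma}\label{lem:two}
Let $r_1,\dots,r_n$ be independent copies of $r$. Suppose that $\tau\ge1$ and
$\nu\triangleq\mu-\tau\ge2$, and put $w(r)\triangleq\chi(r)+(\tau-r)^+/\tau$.
Then for every $d>0$,
\[
\Ex\Big[N(\rr)\,\one\Big\{\sum_{j=1}^nw(r_j)>d/2\Big\}\Big]
\le\exp\left\{-d/2+5ne^{-\nu^2/2}\right\}.
\]
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:N} and independence, the left side is at most
\[
e^{-d/2}\left(\Ex[e^{w(r)}]+\Ex[e^{-\mu r}e^{w(r)}]\right)^n .
\]
For $r>\tau$ we have $w(r)=q(r)\le1$, so $e^{w(r)}\le1+2q(r)$. By \eqref{eq:a},
\[
\Ex[e^{w(r)}\one\{r>\tau\}]\le1+e^{-\nu^2/2}.
\]
For $r\le\tau$ substitute $r=\tau-v$. Since $1/\tau\le\nu$,
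\[
\Ex[e^{w(r)}\one\{r\le\tau\}]
=e^{1-\nu^2/2}\int_0^\infty e^{(1/\tau-\nu)v}\varphi(v)\,dv
\le\frac e2\,e^{-\nu^2/2}.
\]
Finally, let $g$ be standard normal. Then $w(g)\le2+|g|$ and
$\Ex[e^{|g|}]\le2e^{1/2}$. Also $\mu^2/2\ge(\nu+1)^2/2\ge\nu^2/2+5/2$. Hence,
by \eqref{eq:tilt},
\[
\Ex[e^{-\mu r}e^{w(r)}]=e^{-\mu^2/2}\,\Ex[e^{w(g)}]\le2e^{-\nu^2/2}.
\]
The three bounds add up to at most $1+5e^{-\nu^2/2}$, and the lemma follows.
\end{IEEEproof}

\section{Analysis of the Computational Effort of Random-Erasure Decoding}
\label{sec:alg}

\subsection{Notation and definitions}

Let $\C$ be an $(n,k)$ binary linear code, given by a parity-check matrix.
After the noise is scaled to unit variance, a codeword $\xx$ is received as
\[
r_j=(-1)^{x_j}\mu+g_j,\qquad 1\le j\le n,
\]
where the $g_j$ are independent standard normal variables and
$\mu=\sqrt{2\gamma}$ is the \emph{amplitude}. The hard decisions are
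$y_j=\one\{r_j<0\}$. An ML codeword is one that minimizes the \emph{metric}
\[
\zeta(\xx)\triangleq\sum_{j=1}^n(x_j\oplus y_j)|r_j| .
\]
If two binary words $\xx$ and $\xx'$ differ exactly on the set $S$, then
\begin{equation}\label{eq:diff}
\zeta(\xx')-\zeta(\xx)=\sum_{j\in S}(-1)^{x_j}r_j .
\end{equation}
Multiplying each $r_j$ by the transmitted sign reduces all our analyses to the
case in which $\zero$ is sent.

Let $\PML(\mu)$ be the ML word error probability of $\C$ at amplitude $\mu$. If
the minimum distance is at least $d$, the union bound gives
\begin{equation}\label{eq:union}
\PML(\mu)\le\sum_{i\ge d}\binom nie^{-\gamma i}
\le\sum_{i\ge d}\left(\frac{ne^{1-\gamma}}{d}\right)^i .
\end{equation}
This tends to zero whenever $ne^{-\gamma}/d\to0$. In particular, all codes in
$\Lc(a,\delta)$ are reliable under ML decoding when $\gamma=c\ln n$ and $c>a$.

\subsection{Description of the algorithms}

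An \emph{erasure trial} erases each position $j$ independently with probability
$q(|r_j|)$. It then finds, by Gaussian elimination, whether no codeword, one
codeword or several codewords agree with $\yy$ on all unerased positions. Such
codewords are called \emph{consistent}.

The \emph{random-erasure algorithm} (REA) repeats independent erasure trials
until a consistent codeword exists. It outputs that codeword if it is unique.
Otherwise it declares a failure, which we count as an error.

Exact decoding also uses the simplified GDA. This is a priority-first search of
the code tree, with a fixed information set placed first. The evaluation
function used in \cite{CHHW07} assigns to a path $(x_1,\dots,x_\ell)$ its
partial metric $\sum_{j\le\ell}(x_j\oplus y_j)|r_j|$, up to a positive factor
and an additive constant. One \emph{step} removes a path of least value from
the stack. If that path has length $n$, it is an ML codeword and the search
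ends. Otherwise its successors are inserted.

Suppose that $\zero$ is sent. Some prefix of $\zero$ is always in the stack, so
each removed path has partial metric at most $\zeta(\zero)$. Completing the
path with hard decisions gives a word of metric at most $\zeta(\zero)$. By
\eqref{eq:diff} there are $N(\rr)$ such words, and the word and the length
determine the path. Therefore
\begin{equation}\label{eq:gda}
\text{the simplified GDA ends within $(n+1)N(\rr)$ steps.}
\end{equation}
Together with \eqref{eq:tilt} and \eqref{eq:N}, this yields \eqref{eq:crude}.

Now let $d$ be an integer, $1\le d\le n$, that is known not to exceed the
minimum distance of $\C$. The \emph{maximum-likelihood random-erasure
algorithm} (MLREA) repeats the following round.

\begin{list}{Step~\arabic{step}.}
{\usecounter{step}\setlength{\labelwidth}{1.3cm}
\setlength{\leftmargin}{1.8cm}\slshape}
\item Perform an erasure trial.
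\item If exactly one codeword $\xx$ is consistent and
\begin{equation}\label{eq:test}
\sum_{j=1}^n\big(\tau-(-1)^{x_j}r_j\big)^+<d\tau ,
\end{equation}
output $\xx$ and stop.
\item Resume the simplified GDA for $n+1$ further steps. If it ends, output its
codeword and stop.
\end{list}

The stack holds at most $2^n$ paths, so a GDA step takes $O(n)$ operations when
a heap is used. A round of either algorithm therefore takes $O(n^3)$
operations.\footnote{Real operations and biased coin flips are counted at unit
cost. The average bit cost of the MLREA is larger only by a polynomial factor.
Indeed, it never runs for more than $2^n$ rounds. Each of its comparisons,
other than coin flips, tests the sign of one of at most $(2n+1)3^n$ forms
$i\tau+\sum_j\epsilon_jr_j$ with $|i|\le n$ and $\epsilon_j\in\{0,\pm1\}$. A
nonconstant form lies within $2^{-B}$ of zero with probability at most
$2^{-B}$. So it suffices to read the digits of $\rr$ on demand.}

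\subsection{Analysis of the computational effort}

\begin{theorem}[Complexity and error probability of the REA]\label{thm:rea}
Let $\C$ be any binary linear code of length $n$. Let $\nu\ge0$ and
$\mu\ge\nu+2$, and set
\[
\tau=\mu-\nu-2,\qquad\lambda=\frac n2\,e^{-(2\mu-\nu-2)^2/2}.
\]
At amplitude $\mu$, the REA makes at most $e^\lambda$ trials on average, and
its error probability is at most $e^\lambda\PML(\nu)$. In particular, if
$\nu\le\sqrt{2\ln n}$ and $\mu\ge(\nu+\sqrt{2\ln n})/2+2$, both statements hold
with $1.08$ in place of $e^\lambda$.
\end{theorem}

\begin{IEEEproof}
Let $\zero$ be sent, and put $W=\prod_jV(r_j)$. Given $\rr$, a trial erases all
wrong positions with probability $1/W$, and $\zero$ is then consistent. So each
trial is the last with conditional probability at least $1/W$. By \eqref{eq:b},
the average number of trials is at most $\Ex[W]=(\Ex[V])^n\le e^\lambda$.

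In one trial, let $U$ be the set of positions that are wrong or erased. Call a
set \emph{bad} if it contains the support of a nonzero codeword. If the trial
ends the algorithm with an error, then some nonzero codeword is consistent, and
so $U$ is bad. Given $\rr$, the trials are independent and identically
distributed. Hence the conditional error probability is the probability that
one trial stops with an error, divided by the probability that it stops. This
gives
\[
\Pr\{\text{error}\}\le\Ex\big[W\,\one\{U\text{ is bad}\}\big].
\]
Given $\rr$, the events $j\in U$ are independent and have probabilities
$\chi(r_j)$. With $\theta=\Ex[V\chi]/\Ex[V]$, it follows that for every set
$S$,
\[
\Ex\big[W\,\one\{U=S\}\big]=(\Ex[V])^n\,\theta^{|S|}(1-\theta)^{n-|S|}.
\]
Let $\beta(\theta)$ be the probability that a random set, containing each
position independently with probability $\theta$, is bad. Summing over the bad
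sets $S$, we get $\Pr\{\text{error}\}\le e^\lambda\beta(\theta)$.

The function $\beta$ is nondecreasing. By \eqref{eq:b}, \eqref{eq:c} and
\eqref{eq:mills},
\[
\theta\le\tfrac32e^{-(\nu+2)^2/2}
=\tfrac32e^{-2}e^{-2\nu}e^{-\nu^2/2}
\le\frac{\varphi(\nu)}{1+\nu}\le Q(\nu).
\]
At amplitude $\nu$, each position is wrong independently with probability
$Q(\nu)$. If the set of wrong positions is bad, then by \eqref{eq:diff} some
nonzero codeword has a smaller metric than $\zero$. Thus
$\beta(Q(\nu))\le\PML(\nu)$, which proves the error bound.

Under the last hypothesis of the theorem, $\mu\ge\nu+2$ and
$2\mu-\nu-2\ge\sqrt{2\ln n}+2$. Hence $\lambda\le e^{-2}/2$ and
$e^\lambda<1.08$.
\end{IEEEproof}

The error bound has no additive term. It therefore remains useful when
$\PML(\nu)$ is exponentially small.

\begin{theorem}[Complexity of the MLREA]\label{thm:exact}
Let $\C$ be a binary linear code of length $n$ and minimum distance at least
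$d$. Put $\nu=\sqrt{2\ln(10n/d)}$, suppose that $\mu\ge\nu+1$, and set
$\tau=\mu-\nu$. The MLREA always outputs an ML codeword, and its average number
of rounds is at most
\begin{equation}\label{eq:rounds}
1+2\exp\left\{\frac n2\,e^{-(2\mu-\nu)^2/2}\right\}.
\end{equation}
This is less than $5$ if also $\mu\ge(\nu+\sqrt{2\ln n})/2$. Consequently, for
$\gamma=c\ln n$ with $c>c^*(a)$, every code in $\Lc(a,\delta)$ can be ML
decoded with $O(n^3)$ operations on average, uniformly over the class.
\end{theorem}

\begin{IEEEproof}
Suppose that $\xx$ passes \eqref{eq:test}, and let another codeword $\xx'$
differ from it on $S$. Then $|S|\ge d$, and by \eqref{eq:diff},
\[
\zeta(\xx')-\zeta(\xx)\ge|S|\tau-\sum_{j\in S}\big(\tau-(-1)^{x_j}r_j\big)^+>0 .
\]
So an output of Step~2 is the ML codeword. An output of Step~3 is also an ML
codeword, and Step~3 guarantees termination.

Let $\zero$ be sent, and again put $W=\prod_jV(r_j)$. Let $\mathcal G$ be the
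event $\sum_jw(r_j)\le d/2$, where $w$ is as in Lemma~\ref{lem:two}.

Fix $\rr$ in $\mathcal G$. Then $\sum_j(\tau-r_j)^+\le d\tau/2$, so $\zero$
passes \eqref{eq:test}. A trial erases all wrong positions with probability
$1/W$. Given that it does, the mean number of erasures is
$\sum_j\chi(r_j)\le d/2$. By Markov's inequality there are then fewer than $d$
erasures with probability at least $1/2$, and in that case $\zero$ is the only
consistent codeword. So the conditional mean number of rounds is at most $2W$.

Outside $\mathcal G$, the number of rounds is at most $N(\rr)$ by
\eqref{eq:gda}. We have $\tau\ge1$, $\nu\ge\sqrt{2\ln10}>2$ and
$5ne^{-\nu^2/2}=d/2$. Lemma~\ref{lem:two} therefore gives
$\Ex[N(\rr)\one\{\mathcal G^c\}]\le1$. The average number of rounds is thus at
most $1+2\Ex[W]$. Since $\mu+\tau=2\mu-\nu$, inequality \eqref{eq:b} yields
\eqref{eq:rounds}.

If $2\mu-\nu\ge\sqrt{2\ln n}$, then \eqref{eq:rounds} is at most
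$1+2\sqrt e<5$. For the last claim take $d=\lceil\delta n^{1-a}\rceil$. Then
$\nu=(\sqrt a+o(1))\sqrt{2\ln n}$ and $\mu=\sqrt c\sqrt{2\ln n}$. Since
$\sqrt c>(1+\sqrt a)/2\ge\sqrt a$, both conditions on $\mu$ hold for large $n$.
\end{IEEEproof}

Theorem~\ref{thm:exact} also applies at a fixed, sufficiently large SNR. For
codes of distance at least $\delta n$ it bounds the average cost by
\[
O(n^3)\exp\left\{ne^{-4\gamma+O(\sqrt\gamma)}\right\},
\]
where the constant in the exponent depends only on $\delta$. The corresponding
exponent in \eqref{eq:crude} is about $ne^{-\gamma}$.

\subsection{Comparison with earlier decoding methods}

The next result shows that earlier methods cannot reach $c=1/4$, however
carefully they are analyzed. A \emph{guess} consists of an information set and
a binary pattern on it. The guess is \emph{correct} if the pattern equals the
hard-decision error pattern on that set. A \emph{reliability-based list} is a
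sequence of guesses that depends only on the code, on $|r_1|,\dots,|r_n|$ and
on independent coins. Ordered statistics decoding \cite{FL95} goes through such
a list, with a single information set.

\begin{proposition}\label{prop:old}
Consider codes of rate at least $R>0$ and distance at least $\delta n$, and let
$\gamma=c\ln n$ with $c>0$.
\begin{enumerate}
\item If $c<1$, the GDA with the evaluation function of \cite{CHHW07}, with or
without ordering, makes at least $2^{\lfloor n^{(1-c)/2}\rfloor}$ steps with
high probability.
\item If $c<1/2$, then in every reliability-based list that uses a single
information set, the index of the first correct guess has mean at least
$\exp\{n^{1-2c-o(1)}\}$.
\item If $c<1/4$, then in every reliability-based list that index is at least
$\exp\{n^{1-4c-o(1)}\}$ with high probability.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Let $\zero$ be sent. With high probability it is the ML codeword, by
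\eqref{eq:union}. Also with high probability, all $|r_j|\le\ln n$ and
\[
\zeta(\zero)\ge\#\{j:r_j\le-1\}\ge nQ(\mu+1)/2=n^{1-c-o(1)} .
\]
Put $\ell=\lfloor n^{(1-c)/2}\rfloor$, which is less than $k$ for large $n$.
Every path of length at most $\ell$ then has partial metric at most
$\ell\ln n<\zeta(\zero)$. So all $2^\ell$ paths of length $\ell$ are removed
before the search ends. This proves part~1.

Given the magnitudes, the hard-decision errors are independent with
probabilities $p_j=p(|r_j|)$, where
\begin{equation}\label{eq:p}
p(u)\triangleq\frac1{1+e^{2\mu u}} .
\end{equation}
Fix $B$ with $2Q(B)<R/2$. With high probability at most $Rn/2$ magnitudes
exceed $\mu+B$. Every information set $I$ then contains at least $Rn/2$
positions with $p_j\ge p(\mu+B)=n^{-4c-o(1)}$.

Ar{\i}kan \cite{Ari96} proved that guessing a variable with $M$ values and
distribution $P$ takes at least $(\sum_x\sqrt{P(x)})^2/(1+\ln M)$ attempts on
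average. Here this bound equals
$\prod_{j\in I}\big(1+2\sqrt{p_j(1-p_j)}\big)/(1+k\ln2)$, which gives part~2.
Any one guess is correct with conditional probability at most
$\prod_{j\in I}(1-p_j)\le\exp\{-n^{1-4c-o(1)}\}$. The union bound gives part~3.
\end{IEEEproof}

\section{Analysis of the Computational Effort Below the Threshold}
\label{sec:hard}

Part~3 of Proposition~\ref{prop:old} concerns one type of decoder. We now turn
to arbitrary algorithms.

\subsection{Notation and definitions}

An \emph{efficient decoder for $\Lc(a,\delta)$ at SNR $\gamma_n$} is a
randomized polynomial-time algorithm with the following property. For all large
$n$ and every code of length $n$ in the class, given any parity-check matrix of
the code and access to the digits of $\rr$, it outputs the ML codeword with
probability at least $2/3$. The probability is over a uniformly chosen
transmitted codeword, the noise and the coins. An exact decoder of polynomial
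average cost becomes such a decoder when it is cut off at three times its cost
bound. In the reductions below we treat Gaussian sampling as exact, since it
can be done in polynomial time with exponentially small error.

In the \emph{syndrome decoding problem} ${\rm SD}(b,m,p)$, the matrix $H$ is
uniform on $\F^{b\times m}$. Independently, $\ee\in\F^m$ has independent
coordinates that equal $1$ with probability $p$. The task is to recover $\ee$
from $(H,H\ee)$.

\begin{assumption}[Low-noise LPN]\label{as:lpn}
For all rational $\rho,\varepsilon\in(0,1)$, no randomized polynomial-time
algorithm solves ${\rm SD}(\lfloor\rho m\rfloor,m,m^{\varepsilon-1})$ with
probability at least $1/2$ for all large $m$.
\end{assumption}

This assumption is unproved, and it is stronger for smaller $\varepsilon$.
Noise of order $m^{-1/2}$ underlies Alekhnovich's cryptosystem \cite{Ale03},
and sparser noise is used in secure computation \cite{BCGI18}. Known
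information set decoders need time $\exp\{\Theta(m^\varepsilon)\}$
\cite{CS16}. The recent subexponential decoders of \cite{Sil27} require sparse
matrices.

\subsection{Hardness up to the midpoint}

\begin{lemma}\label{lem:embed}
Let $b<m\le n$, $t>0$ and $p_0\le p(t)$, with $p(\cdot)$ as in \eqref{eq:p}.
Suppose that an algorithm is given a uniformly random $b\times n$ parity-check
matrix and the channel output, at amplitude $\mu$, for a uniformly random
codeword. Suppose that it returns the transmitted codeword with probability
$\sigma$. Then one call to it, with polynomial extra work, solves
${\rm SD}(b,m,p_0)$ with probability at least
\[
\sigma-\Pr\big\{\#\{j:|r_j|\le t\}<m\big\}.
\]
\end{lemma}

\begin{IEEEproof}
Let $(H,H\ee)$ be given. Draw $u_1,\dots,u_n$ independently from the law of
$|\mu+g|$, with $g$ standard normal. Give up if fewer than $m$ of them are at
most $t$. Otherwise let $J$ consist of the first $m$ indices with $u_j\le t$.
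Form $\tilde H$ by placing the columns of $H$ at $J$ and fresh uniform columns
elsewhere. Regard $\ee$ as a word of length $n$ supported on $J$.

Draw a word $\ee'$ with independent coordinates, where
\[
\Pr\{e'_j=1\}=\begin{cases}(p(u_j)-p_0)/(1-2p_0),&j\in J,\\
p(u_j),&j\notin J.\end{cases}
\]
These are valid probabilities, because $p_0\le p(t)\le p(u_j)\le1/2$ on $J$ and
$p(t)<1/2$. Given the $u_j$, the matrix $\tilde H$ is uniform. The word
$\tilde{\ee}=\ee+\ee'$ is independent of it, and has independent coordinates
equal to $1$ with probabilities $p(u_j)$.

The syndrome $\tilde H\tilde{\ee}=H\ee+\tilde H\ee'$ can be computed. Choose
$\yy$ uniformly among the words with this syndrome. Given everything drawn so
far, $\xx=\yy+\tilde{\ee}$ is then uniform on $\ker\tilde H$. Set
$r_j=(-1)^{y_j}u_j$.

Given the magnitudes, $(\tilde H,\xx,\rr)$ has exactly the law that it has on
the channel. Run the algorithm on $(\tilde H,\rr)$. If it returns $\xx$, we
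obtain $\ee=\xx+\yy+\ee'$.
\end{IEEEproof}

\begin{theorem}[Optimality of the midpoint]\label{thm:lpn}
Let $0\le a\le1$, $0<\delta<1/2$ and $0<c<c^*(a)$. Under
Assumption~\ref{as:lpn}, there is no efficient decoder for $\Lc(a,\delta)$ at
SNR $c\ln n$.
\end{theorem}

\begin{IEEEproof}
We shall fix $\rho$ and $\varepsilon$, put $b=\lfloor\rho m\rfloor$, and choose
$n={\rm poly}(m)$ and $t$ so that the following hold as $m\to\infty$.
\begin{enumerate}
\item[(i)] With high probability the kernel of a uniform $b\times n$ matrix
lies in $\Lc(a,\delta)$, and the ML codeword is the transmitted one.
\item[(ii)] With high probability at least $m$ magnitudes are at most $t$.
\item[(iii)] $p(t)\ge m^{\varepsilon-1}$.
\end{enumerate}
By (i), an efficient decoder has $\sigma\ge2/3-o(1)$ in Lemma~\ref{lem:embed}.
By (ii) and (iii), it then solves ${\rm SD}(b,m,m^{\varepsilon-1})$ with
probability at least $2/3-o(1)$. This contradicts the assumption.

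\emph{Case $c<1/4$.} Let $h_2$ be the binary entropy function. Choose rationals
$0<R<1-h_2(\delta)$ and $1-R<\rho<1$, and let $n=\lfloor b/(1-R)\rfloor$. The
distance is below $\delta n$ with probability at most
$2^{h_2(\delta)n-b}\to0$. Together with \eqref{eq:union}, this gives (i).

We have $m/n\to(1-R)/\rho<1$. Fix $B$ with $1-2Q(B)>(1-R)/\rho$, and take
$t=\mu+B$. The law of large numbers gives (ii). Since $p(t)=n^{-4c-o(1)}$,
condition (iii) holds for any $\varepsilon<1-4c$.

\emph{Case $c\ge1/4$.} Since $c<c^*(a)\le1$, we have
$0\le2\sqrt c-1<\min(\sqrt a,\sqrt c)$. Choose a rational $a_1$ with
$(2\sqrt c-1)^2<a_1<\min(a,c)$. Then $0<2\sqrt c-\sqrt{a_1}<1$. So we can
choose a rational $a_2$ with $a_1<a_2<\min(a,c)$ and
\[
\kappa\triangleq1-(2\sqrt c-\sqrt{a_1})^2-(a_2-a_1)>0 .
\]
Let $\rho=1/2$, $n=\lceil m^{1/(1-a_2)}\rceil$ and $t=\mu-\sqrt{2a_1\ln n}$.

At most $2^{b/2}$ words have weight at most $b/(2\log_2(n+1))$. So the distance
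is at least $n^{1-a_2-o(1)}$ with probability at least $1-2^{-b/2}$. As
$a_2<\min(a,c)$, this and \eqref{eq:union} give (i).

The number of magnitudes at most $t$ is binomial, with mean
$n[Q(\mu-t)-Q(\mu+t)]=n^{1-a_1-o(1)}$. This exceeds $m$ by a positive power of
$n$, which gives (ii). Finally,
\[
m\,p(t)=n^{1-a_2-4\sqrt c(\sqrt c-\sqrt{a_1})+o(1)}=n^{\kappa+o(1)},
\]
so (iii) holds for any $\varepsilon<\kappa$.
\end{IEEEproof}

We make two remarks. First, for $a>0$ the codes in the proof satisfy
$\PML(\sqrt{2a\ln n})\to0$, by \eqref{eq:union}. The reduction uses only the
recovery of the transmitted codeword. Hence, under Assumption~\ref{as:lpn}, the
midpoint in Theorem~\ref{thm:rea} is also optimal to first order. Second, the
case $c<1/4$ shows what a weaker hypothesis gives. The assumption for a single
value of $\varepsilon$ already rules out every $c<(1-\varepsilon)/4$.

\subsection{NP-hardness under Gaussian noise}

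For $c<a$ no cryptographic assumption is needed. The difficulty is that a
reduction cannot choose the received word. We therefore design the code so that
the channel noise itself forces the ML codeword into a prescribed coset.

\begin{theorem}[NP-hardness]\label{thm:np}
Let $0<c<a\le1$, $0<\delta<1/2$ and $\gamma_0>0$. Let $\gamma_n$ be computable
in polynomial time, with $\gamma_0\le\gamma_n\le c\ln n$ for all large $n$. If
there is an efficient decoder for $\Lc(a,\delta)$ at SNR $\gamma_n$, then
$\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

\begin{IEEEproof}
Given a binary matrix $A$ with $m$ columns, a vector $\sv$ and a weight bound,
it is NP-complete to decide whether $A\vv=\sv$ has a solution within the bound
\cite{BMT78}. We may assume that the system is solvable and that $m$ is large.
We show how to find a solution of minimum weight with probability at least
$1/6-o(1)$. Since a solution can be checked, this suffices.

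Let $n=m^D$ with $D=\lceil23/(a-c)\rceil$, so that $n^{a-c}\ge m^{23}$. The
amplitude $\mu=\sqrt{2\gamma_n}$ is bounded away from zero and is
$O(\sqrt{\ln m})$. Put
\[
K=m^{18},\qquad L=\lceil m/Q(\mu)\rceil,\qquad
b=\lceil mn^{1-a}\rceil,\qquad\eta=m^{-21}.
\]
By \eqref{eq:mills},
\begin{equation}\label{eq:L}
L\varphi(\mu)\le2m(1+\mu).
\end{equation}

\emph{1) The code.} The \emph{core code} $\C_0$ has length $n_0=m^5+KL$. Its
words are obtained from the pairs $(\vv,z)\in\F^m\times\F$ with $A\vv=z\sv$.
Each bit $v_i$ is repeated $m^4$ times. Then follow $K$ blocks of length $L$,
each an arbitrary word of parity $z$. The code $\C_0$ is linear, and
\eqref{eq:L} gives $n_0\le m^{20}n^c\le n/2$.

Call the other $n-n_0$ positions the \emph{tail}. Draw $H$ uniformly from
$\F^{b\times n}$, and set
\[
\C=(\C_0\times\F^{n-n_0})\cap\ker H .
\]
A nonzero word of weight at most $n^{1-a}$ lies in $\ker H$ with total
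probability at most $(n+1)^{n^{1-a}}2^{-b}\to0$. So $\C\in\Lc(a,\delta)$ with
high probability.

The reduction sends a uniformly random codeword through a simulated channel,
runs the decoder, and subtracts the transmitted codeword from the output. With
probability at least $2/3-o(1)$, the result is the ML codeword for the
sign-corrected received vector. That vector has independent normal coordinates
of mean $\mu$ and variance one, and it is independent of $H$. We denote it by
$\rr$. It remains to prove that, with probability at least $1/2-o(1)$, the ML
codeword for $\rr$ carries a minimum-weight solution $\vv$.

\emph{2) The best core words.} Let $W_i$ be the sum of the $r_j$ over the
copies of $v_i$. In the $\ell$th block, let $\pi_\ell$ be the parity of the
hard decisions and let $\xi_\ell$ be the least magnitude. The cheapest word of
parity $z$ in this block has metric $0$ if $z=\pi_\ell$, and $\xi_\ell$
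otherwise. Up to an additive constant, the least metric of a core word with
given $(\vv,z)$ is therefore
\begin{equation}\label{eq:core}
\sum_{i=1}^mv_iW_i+z\,\Xi,\qquad
\Xi\triangleq\sum_{\ell=1}^K(-1)^{\pi_\ell}\xi_\ell .
\end{equation}
Each $W_i$ is normal with mean $m^4\mu$ and variance $m^4$. So with high
probability,
\begin{equation}\label{eq:W}
|W_i-m^4\mu|\le m^{5/2}\quad\text{for all }i.
\end{equation}

Given all magnitudes, the signs $(-1)^{\pi_\ell}$ are independent. The
conditional mean of each is the product of $1-2p(|r_j|)$ over its block. This
product is nonnegative, and its expectation is $(1-2Q(\mu))^L\le e^{-2m}$. At a
cost of $Ke^{-2m}$ in total variation, we may thus take the signs to be uniform
and independent of each other and of the magnitudes.

By \eqref{eq:L},
$\Pr\{\xi_\ell<m^{-2}\}\le2m^{-2}L\varphi(\mu)e^{\mu/m^2}=o(1)$. So with high
probability at least $K/2$ of the $\xi_\ell$ are at least $m^{-2}$. We now use
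the Littlewood--Offord theorem of Erd\H{o}s \cite{Erd45}. It states that a sum
of $K'$ terms of size at least $h$, with independent uniform signs, falls in a
given open interval of length $2h$ with probability at most
$2^{-K'}\binom{K'}{\lfloor K'/2\rfloor}\le1/\sqrt{K'}$. Condition on the other
signs, and cover $[-m^6,m^6]$ by $O(m^8)$ such intervals. This gives
$\Pr\{|\Xi|\le m^6\}\le O(m^8/\sqrt K)+o(1)=o(1)$. By symmetry,
\begin{equation}\label{eq:Xi}
\Xi<-m^6
\end{equation}
holds with probability $1/2-o(1)$.

Let $\uu^*$ be a core word of least metric $\zeta^*$. For a core word $\uu$,
let $\Delta(\uu)$ be its metric minus $\zeta^*$. Assume \eqref{eq:W} and
\eqref{eq:Xi}. Then \eqref{eq:core} is nonnegative when $z=0$, and is less than
$2m^5\mu-m^6<-1$ when $z=1$. Among pairs with $z=1$, a heavier $\vv$ exceeds a
lighter one by at least $m^4\mu-m^{7/2}>1$. Hence $\uu^*\ne\zero$, and
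\begin{equation}\label{eq:goal}
\text{every $\uu\in\C_0$ with $\Delta(\uu)<1$ carries a minimum-weight
solution of $A\vv=\sv$.}
\end{equation}

\emph{3) The effect of the random checks.} We show that the tail satisfies
these checks without displacing the core optimum. Three further properties of
$\rr$ hold with high probability.

First, $\zeta^*$ is at most the metric of the zero core word. So
\eqref{eq:diff} gives
\[
\sum_{\uu\in\C_0}e^{-\mu\Delta(\uu)}\le\prod_{j\le n_0}(1+e^{-\mu r_j}).
\]
The logarithm of the right side is nonnegative. By \eqref{eq:tilt} and
\eqref{eq:L}, its mean is at most $n_0e^{-\mu^2/2}=o(m^{20})$. Thus with high
probability,
\begin{equation}\label{eq:Z}
\sum_{\uu\in\C_0}e^{-\mu\Delta(\uu)}\le2^{m^{20}} .
\end{equation}
Second, at least $8b$ tail magnitudes are at most $\eta$. Indeed, their number
is binomial with mean at least
$n\eta\varphi(\mu)/2\ge\eta n^{1-c}/6\ge mb/12$. Third, at least $b$ tail
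values are at most $-1$. Their number is binomial with mean at least
$nQ(\mu+1)/2\ge n^{1-c-o(1)}$, whereas $b\le2n^{1-c}m^{-22}$.

Fix $\rr$ that has these three properties and satisfies \eqref{eq:W} and
\eqref{eq:Xi}. We may also assume that its magnitudes have distinct subset
sums, as is almost surely the case. Let $F(t)$ be the number of tail words of
metric at most $t$. Proposition~\ref{prop:count} in the Appendix gives
$t_0\le2b\eta$ such that
\begin{equation}\label{eq:F}
F(t_0)=2^{b+m},\qquad F(t_0-x)\le2^{b+m+1-x/\eta}\quad(x\ge0).
\end{equation}

Only $H$ is now random. Each nonzero word lies in $\ker H$ with probability
$2^{-b}$, and these events are pairwise independent. There are $2^{b+m}$ words
that consist of $\uu^*$ followed by a tail of metric at most $t_0$, and all are
nonzero. By Chebyshev's inequality, one of them lies in $\C$ with probability
at least $1-2^{-m}$. The ML metric is then at most $\zeta^*+t_0$. The zero word
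has metric at least $\zeta^*+b>\zeta^*+t_0$, so it is not the ML codeword.

Consider finally the nonzero codewords of metric at most $\zeta^*+t_0$ whose
core part has $\Delta\ge1$. For large $m$ and $\Delta\ge1$ we have
$2^{-\Delta/\eta}\le2^{-1/(2\eta)}e^{-\mu\Delta}$. By \eqref{eq:F} and
\eqref{eq:Z}, the mean number of these codewords is at most
\[
2^{-b}\sum_{\uu:\,\Delta(\uu)\ge1}F(t_0-\Delta(\uu))
\le2^{m+1}\sum_{\uu:\,\Delta(\uu)\ge1}2^{-\Delta(\uu)/\eta}
\le2^{m+1-m^{21}/2+m^{20}},
\]
which tends to zero. So with high probability over $H$, the core part of the ML
codeword has $\Delta<1$. By \eqref{eq:goal}, it carries a minimum-weight
solution.

The conditions imposed on $\rr$ hold with probability $1/2-o(1)$. The reduction
therefore succeeds with probability at least $1/2+2/3-1-o(1)=1/6-o(1)$.
\end{IEEEproof}

Taking $a=1$ settles the case in which nothing is known about the code. By
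\eqref{eq:crude}, the simplified GDA has polynomial average cost for all linear
codes at $\gamma=\ln n$. Unless $\mathrm{NP}=\mathrm{RP}$, no exact decoder has
this property at $\gamma=c\ln n$ for any $c\in(0,1)$.

\section{Conclusions}\label{sec:con}

Exact ML decoding of all linear codes of distance at least $\delta n^{1-a}$ has
polynomial average cost at $\gamma=c\ln n$ when $c>(1+\sqrt a)^2/4$. Under the
low-noise LPN assumption, this constant cannot be lowered. For the class of all
linear codes, the algorithm studied in \cite{CHHW07} already attains the best
constant unless $\mathrm{NP}=\mathrm{RP}$. For asymptotically good codes it is
$6$ dB away from the threshold, and guessing on a single ordered information
set recovers at most $3$ dB of that gap.

These thresholds are first-order statements in which the SNR grows with $n$.
They concern decoders that must handle a whole class of codes, and they place
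no limit on decoders for structured families. Two questions remain open. One is
the behavior at $c=c^*(a)$ for $a<1$. The other is whether a weaker hypothesis
can replace Assumption~\ref{as:lpn} in the range $a\le c<c^*(a)$.

\section*{Appendix}

\begin{proposition}\label{prop:count}
Let $b\ge m\ge1$ be integers and let $\eta>0$. Consider a finite list of
positive numbers with distinct subset sums, at least $8b$ of which are at most
$\eta$. Let $F(t)$ be the number of subsets whose sum is at most $t$. Then
there is $t_0\le2b\eta$ for which \eqref{eq:F} holds.
\end{proposition}

\begin{IEEEproof}
Call a number \emph{small} if it is at most $\eta$. The subsets of any $2b$
small numbers show that $F(2b\eta)\ge2^{2b}\ge2^{b+m}$. Since $F$ increases in
unit jumps, some $t_0\le2b\eta$ has $F(t_0)=2^{b+m}$.

Let $t\le t_0$. If a set is counted by $F(t)$, so are all its subsets. As
$F(t)\le2^{2b}$, such a set has at most $2b$ elements. A small number can
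therefore be added to it in at least $6b$ ways. Each resulting set is counted
by $F(t+\eta)$, and arises in at most $2b+1$ ways. Thus
\[
F(t+\eta)\ge\frac{6b}{2b+1}\,F(t)\ge2F(t).
\]
Applying this $\lfloor x/\eta\rfloor$ times, starting from $t=t_0-x$, gives
$F(t_0)\ge2^{x/\eta-1}F(t_0-x)$.
\end{IEEEproof}

\end{document}
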